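# THE ASYMPTOTIC CAPACITY OF ROTATED HYPERBOXES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Bitner [1] found that a hyperbox with sides parallel to the axes has capacity $4D/\ln 2D$ in $D$ dimensions. We allow the box to rotate. For independent, identically distributed, nonconstant features having a finite moment of some order greater than four, we show that the dichotomization probability still drops sharply, and that the capacity is asymptotically $(D^2/4)\log_2\ln D$. The capacity per adjustable coefficient is therefore unbounded. The number four in the hypothesis cannot be lowered.

## Section 1. Introduction

In pattern recognition, objects of two classes are represented by points in a $D$-dimensional feature space, and one looks for a figure of some prescribed type which separates the classes. The power of a type of figure can be measured by assigning classes to $N$ points at random and asking how likely it is that such a figure exists. If this dichotomization probability falls abruptly from one to zero as $N$ grows, the place where it falls is the capacity.

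Cover [2] calculated the capacity of polynomial decision functions for points in general position. It is two points per adjustable coefficient: about $2D$ for hyperplanes and $D^2$ for quadric surfaces. Bitner [1] asked whether other figures have a capacity, and how they compare with polynomials. For hyperboxes with sides parallel to the axes he obtained $4D/\ln 2D$, for independent features with any continuous density. This is only $2/\ln 2D$ points per coefficient, a loss which he described as a law of diminishing returns.

It is natural to ask whether the loss is caused by the shape of the box or by its fixed orientation. A box which is free to rotate has $D(D+3)/2$ adjustable coefficients, exactly as many as a quadric surface. Does it have a capacity, and is that capacity larger or smaller than a quadric's? Is it still independent of the feature distribution? Bitner's argument uses only the order of the points along each axis, and this is no longer enough once the axes may be chosen to suit the data.

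Earlier work gives some guidance. The general bound for intersections of half-spaces [3] limits the capacity to $O(D^2\ln D)$. For unrestricted intersections of $2D$ half-spaces this order is attained on specially constructed point sets [4]. For Gaussian points and a single half-space, an iterated logarithm appears in the count of facets by Böröczky, Lugosi and Reitzner [5]. The same effect underlies the threshold of the negative perceptron found by Montanari, Zhong and Zhou [6]. Montanari and Zhou [7] study the projections of Gaussian points on a fixed number of orthonormal directions. These seem to be the closest results. Here a whole orthonormal basis must be chosen, no point may be misclassified, and the features need not be Gaussian.

In this paper we prove that rotated hyperboxes have capacity asymptotic to

$$N^*=\frac{D^2}{4}\log_2\ln D .$$

This holds for independent features with any common nonconstant distribution, continuous or discrete, that has a finite moment of some order greater than four. Thus a rotated box holds about $\frac12\log_2\ln D$ points per coefficient, and surpasses the quadric by an unbounded factor. For each $r<4$ we also give a continuous density with finite $r$th moment for which the formula fails by a power of $D$.

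Section 2 defines the dichotomization probability, lists the results we quote, and outlines the calculation. Sections 3 and 4 contain the lemmas for the upper and lower bounds. The theorems are proved in Section 5 and discussed in Section 6.

## Section 2. The Dichotomization Probability

Fix a nonconstant real random variable $\xi$. A random dichotomy consists of $N$ points of $\mathbb R^D$ whose $ND$ coordinates are independent copies of $\xi$. Each point is put in class A or class B by an independent fair coin.

**Definition:** A *rotated hyperbox* is a region $\{x : a_i\le (Ux)_i\le b_i,\ i=1,\dots,D\}$, where $U$ is an orthogonal matrix. The event CANROT occurs if some rotated hyperbox contains all the points of one class and none of the other.

Prob(CANROT) is nonincreasing in $N$. It is unchanged if $\xi$ is shifted or rescaled, so when the variance is finite we may assume mean 0 and variance 1.

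**Notation:** We put $L=\ln D$ and $\ell=\ln L$, and write $\mu$ for the distribution of one point. The Euclidean norm is $|\cdot|$. Limits are taken as $D\to\infty$, inequalities are asserted for large $D$, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line and may depend on $\xi$ and on other fixed parameters.

We use the inequalities of Chernoff, Hoeffding, Bernstein and Paley–Zygmund, and the following published results.

**(A)** (Kane [8].) Let $f$ be the indicator of an intersection of $K\ge2$ half-spaces on $\{-1,1\}^R$. At a uniformly random vertex, the expected number of coordinates whose reversal changes $f$ is at most $C\sqrt{R\ln K}$.

**(B)** ([9, Ch. 4], [10, Ch. 6].) Let $\sigma$ be a vector of independent fair signs and $T$ a finite set of vectors, and put $b(T)=E\max_{t\in T}t\cdot\sigma$.

- Contraction: $b(T)$ does not increase if a 1-Lipschitz function vanishing at 0 is applied to each coordinate. The function may depend on the coordinate.
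- Minoration: if the members of $T$ are at least $a$ apart and their coordinates are at most $\rho$ in absolute value, then $b(T)\ge c\min(a\sqrt{\ln|T|},\,a^2/\rho)$.
- Kahane's inequality: $Y=\max_{t\in T}|t\cdot\sigma|$ satisfies $EY^2\le C(EY)^2$.

**(C)** (Basu, Pollack and Roy [11].) On a $k'$-dimensional real variety defined by quadratic equations in $\mathbb R^k$, any $s$ polynomials of degree at most 2 take at most $3^k\sum_{j\le k'}\binom sj4^j$ patterns of signs.

**(D)** (Vapnik and Chervonenkis; see [12].) Take $m$ independent points with distribution $\mu$ in dimension at most $D$, where $D\le m\le D^3$. With high probability, for every half-space $H$, the number $m(H)$ of points in $H$ satisfies
$$m(H)\le 2m\mu(H)+CDL,\qquad m\mu(H)\le 2m(H)+CDL .$$
Also, if a family of sets cuts only $e^{o(m)}$ subsets from any $2m$ points, then the supremum of $|m(S)/m-\mu(S)|$ over the family tends to zero in probability.

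**(E)** (Chernozhukov, Chetverikov and Kato [13, Prop. 2.1], with $q=4$ and $B_n=CL$.) Let $D/2\le n\le D$, and let $x\in\mathbb R^n$ have independent coordinates with mean 0, variance 1 and fourth moment at most $C$. Let $M$ be a $2n\times n$ matrix with unit rows and entries at most $L/\sqrt n$ in absolute value. Replacing $x$ by a standard Gaussian vector changes the probability that $Mx$ lies in a product of closed intervals by at most $D^{-1/7}$.

**(F)** (Li and Shao [14], applied to $(G,-G,G',-G')$.) If $G,G'$ are standard Gaussian vectors, jointly Gaussian with $EG_iG'_k=r_{ik}$, then
$$\mathrm{Prob}(\|G\|_\infty\le t,\ \|G'\|_\infty\le t)\le \mathrm{Prob}(\|G\|_\infty\le t)\,\mathrm{Prob}(\|G'\|_\infty\le t)+\sum_{i,k}|r_{ik}|\,e^{-t^2/(1+|r_{ik}|)} .$$

**(G)** (Boucheron, Lugosi and Massart [15].) Let $F$ be a bounded function of independent variables, and let $F^{(j)}$ be its value after the $j$th variable is resampled. Suppose that the conditional expectation of $\sum_j(F^{(j)}-F)_+^2$, given the original variables, is always at most $v$. Then $\mathrm{Prob}(F\le EF-u)\le e^{-u^2/4v}$ for $u\ge0$.

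**(H)** (Hanson and Wright; see [16].) For a matrix $M$ with Frobenius norm $\|M\|_F$ and $u\ge1$, independent fair signs satisfy $\mathrm{Prob}(|\sigma^TM\sigma-\operatorname{tr}M|>u\|M\|_F)\le 2e^{-cu}$.

Informally, the calculation runs as follows. A generically oriented cube containing half of $\mu$ has its faces at distance about $\sqrt{2L}$ from the center. Its contents change substantially when it is turned through angles of about $1/\sqrt L$. Each of the roughly $D^2/2$ angles should therefore carry $\log_2\sqrt L$ bits, for a total of $N^*$.

Section 3 shows that no box, however it is placed, can make use of more precision than this. Section 4 shows that all these bits can be used. There we first find a box which is correct on nearly every point, and then remove the errors by tilting it slightly toward some features held in reserve.

## Section 3. The Behavior of ROUND

In this section $\xi$ has mean 0 and variance 1. Call $x$ *short* if $|x|^2\le 2D$. By the Law of Large Numbers, the short points have measure $1-o(1)$. A *polytope* is an intersection of at most $2D$ half-spaces $w_i\cdot x\le b_i$, called its *faces*. All estimates are uniform over polytopes.

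Let $\mathrm{clip}(w)$ be obtained by moving each coordinate of $w$ to the nearest point of $[-D^{-1/4},D^{-1/4}]$. A face is *dense* if $w_i$ has more than $\sqrt D$ nonzero coordinates. By continuity, we can multiply the inequality of a dense face by a positive number so that $v_i=\mathrm{clip}(w_i)$ is a unit vector, and we always do so. For the other faces put $v_i=0$. In both cases

$$w_i=s_i+v_i,\qquad s_i\text{ has at most }\sqrt D\text{ nonzero coordinates.}$$

The *gap* of face $i$ at $x$ is $b_i-w_i\cdot x$. A set of dense faces is *$\varphi$-separated* if their vectors $v_i$ are pairwise at least $\varphi$ apart. Put $R=\lceil L\ell\rceil$.

**Definition:** A point $x$ of a polytope is *stable* if, for every $\varphi\in[1/(2L),1]$, every nonempty $\varphi$-separated set $I$ of dense faces contains a face whose gap at $x$ is at least
$$c_0\,\varphi\sqrt{\ln(1+|I|)/R}.$$
Here $c_0>0$ is a small constant depending only on $\xi$.

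The next proof uses the reduction to blocks of Peres [17]. For binary features, Kane's method was earlier used to bound the probability of a thin shell around a polytope by O'Donnell, Servedio and Tan [18].

**Lemma 3.1:** The unstable points of a polytope $Q$ have measure $o(1)$.

**Proof:** Assign the coordinates independently and uniformly to blocks $B_1,\dots,B_R$. Let $x,x',x''$ be independent points, and let $x^r$ be $x$ with its $r$th block replaced by that of $x'$. Let $Y$ count the $r$ for which $x\in Q$ and $x^r\notin Q$.

Given the blocks and the unordered pair of contents of each block in $x$ and $x'$, the point $x$ is a uniform choice among $2^R$ mixtures. Membership in $Q$ is an intersection of half-spaces in this choice. By (A),
$$EY\le C\sqrt{RL}.\tag{3.1}$$

Put $y=(x'+x'')/2$ and $h_m=|x'_m-x''_m|/2$. We can write $x'_m=y_m+\sigma_mh_m$, with fair signs $\sigma_m$ independent of each other and of $x,y,h$ and the blocks. Choose $h_0>0$ with $q=\mathrm{Prob}(h_m\ge h_0)>0$, and let $B'_r=\{m\in B_r:h_m\ge h_0\}$. With high probability, the following two statements hold.

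(i) For each face $i$, at least $R/4$ blocks are *favorable*, meaning that $\sum_{m\in B_r}w_{im}(y_m-x_m)\ge0$.

(ii) If $u$ is a difference of two members of $\{0,v_1,v_2,\dots\}$ and $|u|\ge1/(2L)$, then $\sum_{m\in B'_r}u_m^2\ge q|u|^2/(2R)$ for every $r$.

For (i), a block is favorable whenever $x$ gives the smallest block sum among $x,x',x''$. Given the partition, the blocks are thus favorable independently, each with probability at least $1/3$. So (i) fails with probability at most $2De^{-cR}=o(1)$. For (ii), the sum has independent terms at most $4/\sqrt D$ and has mean $q|u|^2/R$. Each of the $O(D^2R)$ inequalities fails with probability at most $\exp(-c\sqrt D/(RL^2))$.

Now fix everything except $\sigma$. Suppose that (i) and (ii) hold, and that $x\in Q$ is unstable because of $\varphi$ and $I$. Let $I_r$ consist of the faces of $I$ for which block $r$ is favorable. By (i), at least $R/8$ blocks have $|I_r|\ge|I|/8$. For such a block and $i\in I_r$,
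$$w_i\cdot(x^r-x)\ \ge\ X_i:=\sum_{m\in B_r}w_{im}h_m\sigma_m .$$

Apply contraction to the coefficient vectors of the $X_i$ together with the zero vector. Use the function $t\mapsto h_0\,\mathrm{clip}(t/h_m)$ for $m\in B_r'$ and the zero function otherwise. We obtain zero and the restrictions of the $h_0v_i$ to $B'_r$. By (ii) these are $c\varphi/\sqrt R$ apart, and their coordinates are $O(D^{-1/4})$. Minoration gives
$$E\max_{i\in I_r}|X_i|\ \ge\ c\varphi\sqrt{\ln(1+|I|)/R}.$$

By Kahane's inequality, the Paley–Zygmund inequality and symmetry, $\max_{i\in I_r}X_i$ is at least half this bound with probability at least $c$. If $c_0$ is small, this puts $x^r$ outside $Q$. Thus the conditional expectation of $Y$ is at least $cR$. Comparing with (3.1), the unstable points have measure at most $C\sqrt{L/R}+o(1)=o(1)$. []

Taking $|I|=1$ and $\varphi=1$ shows that every dense face has gap at least $\Delta=c_0\sqrt{(\ln2)/R}$ at a stable point. Let $Q(t)$ be obtained from $Q$ by adding $t$ to $b_i$ for each dense face. Lemma 3.1, applied to $Q(\Delta/3)$, gives
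$$\mu\big(Q(\Delta/3)\setminus Q(-\Delta/3)\big)=o(1).\tag{3.2}$$

**Definition:** ROUND$(u,\tau)$ is the random vector obtained by rounding each coordinate of $u$, independently and without bias, to an adjacent multiple of $\tau/\sqrt D$.

For short $x$ and $g>0$, Hoeffding's inequality gives
$$\mathrm{Prob}\big(|(\mathrm{ROUND}(u,\tau)-u)\cdot x|\ge g\big)\le2e^{-g^2/\tau^2}.\tag{3.3}$$
For $\tau\le1$, a comparison of volumes shows that the vectors with $|u|\le1$ have at most $(C/\tau)^D$ possible roundings altogether.

We want to round with precision $\theta=1/\lceil\sqrt L\,\ell^2\rceil$. A point may be close to many nearly parallel faces, however, and rounding them separately would cut it off. Such faces will be rounded relative to a common anchor.

Put $M=\lceil L^3\rceil$. For a dense face $i$, let $\rho_i$ be the least radius such that the closed ball about $v_i$ contains the vectors of $M$ dense faces. Put $\rho_i=\infty$ if there is no such radius. There is a set of at most $4D/L$ dense faces, the *anchors*, which meets each of these balls. Indeed, selecting each dense face with probability $1/L$ produces such a set with positive probability.

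If $\rho_i\le1$, let $u_i$ be the vector of an anchor in the ball about $v_i$. Otherwise let $u_i=0$. Fix a power of two $\varphi_0\in[1/(2L),1/L]$, and let $\varphi_i$ be the least power of two in $[\varphi_0,1]$ that is at least $\min(\rho_i,1)$. Then $|v_i-u_i|\le\varphi_i$. Define
$$\tilde v_i=\mathrm{ROUND}(u_i,\theta\varphi_0)+\mathrm{ROUND}(v_i-u_i,\theta\varphi_i).$$
The first rounding is performed once for each anchor and shared, and all other choices are independent. For faces that are not dense, put $\tilde v_i=0$. Let $\tilde Q$ be the random polytope with faces $(s_i+\tilde v_i)\cdot x\le b_i$.

**Lemma 3.2:** $E\,\mu(Q\mathbin{\triangle}\tilde Q)=o(1)$.

**Proof:** Fix a short point $x$. As in (3.3), the gap of dense face $i$ changes by $g$ or more with probability at most $2\exp(-g^2/(2\theta^2\varphi_i^2))$. Note that $\Delta^2/\theta^2\ge c\ell^3$.

If $x\notin Q(\Delta/3)$, then $x$ violates a face that is not rounded, or violates a dense face by more than $\Delta/3$. In either case $x\notin\tilde Q$ with probability $1-o(1)$.

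Suppose that $x$ is a stable point of $Q$. The probability that it is cut off by a face with $\varphi_i=\varphi_0$ is at most $4D\exp(-c\ell^3L^2)=o(1)$.

Next consider the faces with $\varphi_i=\varphi$, for a given $\varphi>\varphi_0$. For each of them, fewer than $M$ dense faces have their vectors within distance $\varphi/2$ of $v_i$. Hence any $k$ of them include $\lceil k/M\rceil$ that are $\varphi/2$-separated. By stability, their $k$th smallest gap is at least
$$\tfrac12c_0\varphi\sqrt{\ln(1+\lceil k/M\rceil)/R}.$$
The probability that one of them cuts off $x$ is therefore at most
$$2\sum_{k\ge1}(1+\lceil k/M\rceil)^{-c\ell^3}\le CM2^{-c\ell^3}.$$
There are $O(\ell)$ values of $\varphi$, and $M=O(e^{3\ell})$, so the total is $o(1)$.

The points not covered by these cases have measure $o(1)$, by Lemma 3.1 and (3.2). []

**Lemma 3.3:** As $Q$ ranges over the rotated hyperboxes, all possible outcomes $\tilde Q$ together cut at most $2^{(1+o(1))N^*}$ subsets from any set of at most $D^3$ points.

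**Proof:** We first count the arrays $(\tilde v_i)$. Specify which faces are dense, which coordinates are clipped and with what signs, the anchors, the anchor used by each face, and the $\varphi_i$. This can be done in $\exp(O(D^{3/2}L))$ ways. The rounded anchors can be specified in $(C/(\theta\varphi_0))^{4D^2/L}=e^{o(D^2)}$ ways.

Each $w_i$ is a real multiple $\lambda_i$ of a row of $U$. The pairs $(U,\lambda)$ form a variety of dimension $k'=D(D+3)/2$, defined by quadratic equations in $\mathbb R^{D^2+2D}$. After the choices above, each number
$$q_{im}=\sqrt D\,(v_{im}-u_{im})/\varphi_i$$
is given by a fixed polynomial of degree at most 2 in $(U,\lambda)$. Since $\sum_mq_{im}^2\le D$, the integer parts of all these numbers can be specified in $e^{O(D^2)}$ ways.

Once this is done, the numbers $\lfloor q_{im}/\theta\rfloor$ are determined by the signs of at most $2D^2/\theta$ such polynomials. By (C) there are at most $\theta^{-k'}e^{O(D^2)}$ possibilities. The decisions to round up or down contribute another factor $e^{O(D^2)}$. Since $\ln(1/\theta)=(\frac12+o(1))\ell$, the number of arrays is at most
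$$\exp\big((\tfrac14+o(1))D^2\ell\big)=2^{(1+o(1))N^*}.$$

Now fix the array. Given the support of $s_i$, the gap of face $i$ at each point is an affine function of at most $\sqrt D+1$ unknowns. So one face cuts $\exp(O(\sqrt D L))$ subsets, including the choice of support. All the faces together cut $\exp(O(D^{3/2}L))$. []

The box is chosen after the points are seen, so we must pass from $\mu$ to the points themselves.

**Lemma 3.4:** Fix $\delta\in(0,1)$ and let $N^*\le N\le 2N^*$. With high probability, every rotated hyperbox $Q$ has an outcome $\tilde Q$ which disagrees with it on at most $2\delta N$ of the $N$ points.

**Proof:** Make a second, finer rounding $\hat v_i=\mathrm{ROUND}(v_i,L^{-3})$. Obtain $Q^+$ and $Q^-$ by replacing each dense face with $(s_i+\hat v_i)\cdot x\le b_i\pm L^{-2}$. Call $x$ *well rounded* if $|(\hat v_i-v_i)\cdot x|\le L^{-2}$ for all $i$. By (3.3), a short point fails to be well rounded with probability at most $4De^{-L^2}$. Among well rounded points,
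$$Q(-2L^{-2})\subset Q^-\subset Q\subset Q^+\subset Q(2L^{-2}).$$

Put $S=(Q^+\setminus\tilde Q)\cup(\tilde Q\setminus Q^-)$. Then $Q$ and $\tilde Q$ agree at each well rounded point outside $S$. Also $E\mu(S)=o(1)$, by (3.2) and Lemma 3.2. Hence, for any fixed $a>0$, any sample and any $Q$, some outcome has $\mu(S)\le a$ and makes every short sample point well rounded.

With high probability, at most $\delta N$ sample points are not short. It remains to choose $a$ so that, with high probability, no possible set $S$ with $\mu(S)\le a$ contains more than $\delta N$ sample points.

There are at most $(CL^3)^{2D^2}$ arrays $(\hat v_i)$. By Lemma 3.3 and the last paragraph of its proof, the possible sets $S$ cut at most $e^{C_1N}$ subsets from any $D^3$ points, for a constant $C_1$. Let $T$ be a large fixed integer, put $a=\delta/(2T)$, and draw $TN$ further points. If an offending $S$ exists, then with probability at least $1/2$ it contains at most $\delta N$ of the new points, and so at most $2N$ points in all.

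Given the pooled points, the original sample is a uniform choice of $N$ of them. A fixed subset of size at most $2N$ meets it in more than $\delta N$ points with probability at most $4^NT^{-\delta N}$. An offending $S$ therefore exists with probability at most $2e^{C_1N}4^NT^{-\delta N}$. This tends to zero if $T$ is large enough. []

## Section 4. The Behavior of FITS

Fix $\varepsilon\in(0,1)$ and put
$$N=\lfloor(1-\varepsilon)N^*\rfloor,\qquad n=\lceil(1-\varepsilon/8)D\rceil,\qquad d=\lfloor\varepsilon D/20\rfloor .$$
In this section point $j$ has a *main part* $x_j\in\mathbb R^n$ and a *reserve part* $z_j\in\mathbb R^d$. All coordinates are independent, coordinates of the same kind are identically distributed, and the reserve coordinates are symmetric. Their distributions may depend on $D$. We assume, for a fixed $\nu\in(0,1/2)$, that each coordinate has
$$\text{mean }0,\quad\text{variance }1,\quad\text{fourth moment}\le C,\quad\text{absolute value}\le CD^{1/2-\nu}.\tag{4.1}$$
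Section 5 reduces the general problem to this case.

Choose a constant $p<1/2$ so close to $1/2$ that, with $\lambda=(1-p)^2/p^2$, we have $\lambda\ln(1/p)\le(1+\varepsilon/4)\ln2$. Then
$$\beta:=\frac{N\lambda\ln(1/p)}{n}\le(1-\varepsilon/2)\frac{n\ell}4 .\tag{4.2}$$
For a standard Gaussian $G\in\mathbb R^n$, define $t_1<t_2$ by $\mathrm{Prob}(\|G\|_\infty\le t_1)=p$ and $\mathrm{Prob}(\|G\|_\infty>t_2)=p$. The usual Gaussian tail estimate gives
$$t_1,t_2\sim\sqrt{2L},\qquad e^{-t_1^2/2}\le C\sqrt L/n,\qquad t_2-t_1\ge c/\sqrt L.\tag{4.3}$$

Call an $n\times n$ orthogonal matrix *flat* if its entries are at most $L/\sqrt n$ in absolute value. If $u$ is uniform on the unit sphere of $\mathbb R^k$, the beta distribution of $1-u_1^2$ gives
$$\mathrm{Prob}(|u_1|\ge r)\le(1-r^2)^{(k-1)/2}\qquad(0\le r<1).\tag{4.4}$$
Hence the flat matrices have Haar measure at least $1/2$.

**Definition:** A vector $x$ is *tame* for $U$ if $\|Ux\|_\infty\le L$ and at most $L$ coordinates of $Ux$ exceed $t_1$ in absolute value. The event FITS$(U,j)$ occurs if $x_j$ is tame for $U$ and either

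- point $j$ is in class A and $\|Ux_j\|_\infty\le t_1$, or
- point $j$ is in class B and $\|Ux_j\|_\infty>t_2$.

**Lemma 4.1:** Let $U$ be flat. A given coordinate of $Ux_j$ exceeds $t_1$ in absolute value with probability at most $C\sqrt L/D$, and $x_j$ is tame with probability at least $1-D^{-10}$.

**Proof:** A sum of $k\le L+1$ distinct coordinates of $Ux_j$, taken with fixed signs, has variance $k$. It is also a sum of independent terms bounded by $CkLD^{-\nu}$. By Bernstein's inequality and (4.3), it exceeds $kt_1$ with probability at most
$$e^{-kt_1^2/2+o(1)}\le2(C\sqrt L/n)^k .$$
The case $k=1$ is the first claim. For $k=\lfloor L\rfloor+1$, there are at most $(2en/k)^k$ choices of coordinates and signs. So more than $L$ coordinates exceed $t_1$ with probability at most $2(C/\sqrt L)^k=o(D^{-10})$. Bernstein's inequality also gives $\mathrm{Prob}(\|Ux_j\|_\infty>L)\le2ne^{-L^2/3}$. []

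**Lemma 4.2:** With probability at least $\exp(-2ND^{-1/20})$, there is a flat $U$ such that FITS$(U,j)$ occurs for every $j$.

**Proof:** Let $Z$ be the Haar measure of the set of such $U$. By (E) and Lemma 4.1,
$$EZ\ge\tfrac12(p-2D^{-1/7})^N.\tag{4.5}$$

Fix flat $U,U'$ and put $W=U'U^T$ and $\kappa=6\ell/L$. Let $m$ and $m'$ count the entries of $W$ with absolute value at least $1-\kappa$ and at least $0.9$, respectively. No row has two such entries.

To bound the probability that a point fits both matrices, we drop the requirement of tameness and use (E) to replace $(Ux_j,U'x_j)$ by $(G,WG)$. Discard the $m$ coordinates of $WG$ whose rows have an entry counted by $m$, and apply (F). For $t=t_1$ or $t_2$ we get
$$\mathrm{Prob}(\|G\|_\infty\le t,\ \|WG\|_\infty\le t)\le\mathrm{Prob}(\|G\|_\infty\le t)^{2-m/n}+\mathcal E,$$
where each remaining entry, of absolute value $r$, contributes at most $CLr\,n^{-2/(1+r)}$ to $\mathcal E$.

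The entries with $r\le1/4$ have absolute sum at most $n^{3/2}$, and contribute $O(Ln^{-1/10})$. There are at most $16n$ entries with $1/4<r<0.9$, and they contribute $O(Ln^{-1/19})$. Each entry with $0.9\le r<1-\kappa$ contributes at most $CLn^{-1-\kappa/2}\le C/(nL^2)$. Thus
$$\mathcal E\le CLn^{-1/19}+Cm'/(nL^2).$$

Average over the two classes, using inclusion and exclusion for class B. Apart from an error $O(\mathcal E+D^{-1/7})$, the probability of fitting both matrices is at most
$$\tfrac12\Big[p^{2-m/n}+1-2(1-p)+(1-p)^{2-m/n}\Big]\le p^2\big[1+\lambda(p^{-m/n}-1)\big]\le p^{2-\lambda m/n}.$$
The last step is Bernoulli's inequality. Taking $N$th powers and integrating over $U,U'$ gives
$$EZ^2\le p^{2N}\exp(ND^{-1/20})\;E\,e^{\beta m+\beta'm'},\tag{4.6}$$
where $W$ now has Haar distribution and $\beta'=CN/(nL^2)=o(n)$.

Let $0.9\le r<1$. The positions of $k$ entries with absolute value at least $r$ can be chosen in at most $n^{2k}$ ways, and lie in different rows. Expose these rows one at a time. Given $i$ of them, the next is uniform on the unit sphere of a subspace of dimension $n-i$. Since $\sum_{i=0}^{k-1}(n-i-1)/2\ge k(n-1)/4$, inequality (4.4) shows that there are $k$ such entries with probability at most
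$$\big[n^2(1-r^2)^{(n-1)/4}\big]^k .$$

For $r=1-\kappa$ the bracket is $\exp(-(1-o(1))n\ell/4)$. By (4.2), $Ee^{(1+\varepsilon/2)\beta m}\le2$. For $r=0.9$ the bracket is at most $e^{-cn}$, so $Ee^{K\beta'm'}\le2$ for each fixed $K$. By Hölder's inequality, the last expectation in (4.6) is at most 2. The lemma follows from (4.5) and $\mathrm{Prob}(Z>0)\ge(EZ)^2/EZ^2$. []

This small probability can be improved by concentration, an idea due to Frieze [19].

**Lemma 4.3:** With high probability there is a flat $U$ for which every $x_j$ is tame and FITS$(U,j)$ fails for at most $ND^{-1/50}$ points.

**Proof:** Charge point $j$ nothing if FITS$(U,j)$ occurs, charge it $N$ if $x_j$ is not tame, and charge it 1 otherwise. Let $F$ be the least total charge over flat $U$.

If one point and its class are resampled, $F$ increases by at most the charge of the new point under the old minimizer. The new point is independent of that minimizer, so by Lemma 4.1 its mean square charge is at most $1+N^2D^{-10}\le2$. Thus (G) applies with $v=2N$. Together with Lemma 4.2 it gives
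$$\exp(-2ND^{-1/20})\le\mathrm{Prob}(F=0)\le\exp(-(EF)^2/8N).$$
Hence $EF\le4ND^{-1/40}$. By Markov's inequality, $F\le ND^{-1/50}<N$ with high probability. []

The next lemma makes a sparse list of prescribed corrections while keeping the axes exactly perpendicular. The direction of each correction is a sum of the kind used in Hebbian memories [20].

**Lemma 4.4:** Fix vectors $a_1,\dots,a_N\in\mathbb R^n$ whose coordinates satisfy $|a_{ij}|\le L$. Fix an $n\times N$ matrix $(v_{ij})$ with $|v_{ij}|\le2L$, having at most $D^{0.993}$ nonzero entries in each row and at most $L$ in each column. With high probability over the reserve parts, uniformly in these choices, there are orthonormal vectors $f_1,\dots,f_n\in\mathbb R^{n+d}$ such that
$$|f_i\cdot(a_j,z_j)-a_{ij}-v_{ij}|\le1/L\quad\text{for all }i,j .$$

**Proof:** By (4.1) and Bernstein's inequality, with high probability $|z_j|^2\le D$ for all $j$. By the Paley–Zygmund and Chernoff inequalities, with high probability each $z_j$ also has at least $cd$ coordinates of absolute value at least $1/2$. Condition on absolute values with these properties. Then $z_{jm}=\sigma_{jm}|z_{jm}|$, with independent fair signs.

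For each nonzero $v_{ij}$ choose a set $H_{ij}$ of $h=\lfloor cd/L\rfloor$ coordinates on which $|z_{jm}|\ge1/2$. For fixed $j$, choose these sets to be disjoint. With $e_m$ denoting the coordinate vectors of $\mathbb R^d$, put
$$S_{ij}=\sum_{m\in H_{ij}}|z_{jm}|\ge h/2,\qquad g_i=\sum_{j:\,v_{ij}\ne0}\frac{v_{ij}}{S_{ij}}\sum_{m\in H_{ij}}\sigma_{jm}e_m .$$
Different vectors $g_i$ use disjoint sets of signs.

Put $\omega=D^{-1/400}$. If $y$ is independent of the signs used by $g_i$, then $g_i\cdot y$ is a signed sum whose squared coefficients total at most $D^{0.993}(4L/h)^2|y|^2$. By Hoeffding's inequality,
$$|g_i\cdot y|\le\omega|y|/\sqrt D\quad\text{except with probability at most }e^{-L^2}.\tag{4.7}$$
The same holds for a partial sum of $g_i$, if $y$ is independent of the signs in that partial sum. Taking $y=e_m$ shows that, with high probability, $|g_i|\le\omega$ for all $i$.

For $i=1,\dots,n$ in turn, apply the following map to the $i$th main coordinate $a$ and the current reserve part $z$, leaving the other coordinates alone:
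$$(a,z)\mapsto(c_ia+g_i\cdot z,\ \ T_iz-ag_i),\qquad c_i=\sqrt{1-|g_i|^2},\quad T_i=I-\frac{g_ig_i^T}{1+c_i}.$$
This is a rotation in a plane. In the unlikely case $|g_i|>\omega$, omit the step and take $T_i=I$. Let $f_1,\dots,f_n$ be the first $n$ rows of the product of these rotations.

Just before step $i$, the reserve part of point $j$ has the form $Tz_j+p_j$. Here $T=T_{i-1}\cdots T_1$ and $p_j$ depend only on $a_j$ and $g_1,\dots,g_{i-1}$. Rotations preserve length, so $|Tz_j+p_j|\le2L\sqrt D$. Coordinate $i$ changes only at step $i$. When that step is performed,
$$f_i\cdot(a_j,z_j)=c_ia_{ij}+g_i\cdot(Tz_j+p_j),$$
and the first term is within $\omega^2L$ of $a_{ij}$.

If $v_{ij}=0$, then $Tz_j+p_j$ is independent of the signs used by $g_i$. By (4.7) the second term has absolute value at most $2L\omega$.

Suppose $v_{ij}\ne0$. Let $z^H$ and $\sigma^H$ be the restrictions of $z_j$ and of its signs to $H=H_{ij}$. Put
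$$y=T(z_j-z^H)+p_j,\qquad g'=g_i-(v_{ij}/S_{ij})\sigma^H .$$
Since $\sigma^H\cdot z^H=S_{ij}$, the second term equals
$$v_{ij}+g_i\cdot y+g'\cdot Tz^H+\frac{v_{ij}}{S_{ij}}\,\sigma^H\cdot(T-I)z^H.\tag{4.8}$$
Estimate (4.7) applies to $g_i\cdot y$ and $g'\cdot Tz^H$, and bounds them by $3L\omega$ and $\omega$.

Each $T_k$ is a contraction, and $T_k-I$ has trace norm at most $\omega^2$. So $T-I$ has operator norm at most 2 and trace norm at most $n\omega^2$, whence $\|T-I\|_F^2\le2n\omega^2$. The expression $\sigma^H\cdot(T-I)z^H$ is a quadratic form in $\sigma^H$. Its matrix has entries $(T-I)_{mm'}|z_{jm'}|$ and is independent of $\sigma^H$. This matrix has Frobenius norm at most $2\sqrt D$, and its trace has absolute value at most $\|T-I\|_F|z_j|\le2\omega D$.

By (H), except with probability $2e^{-cL^2}$, the last term of (4.8) has absolute value at most
$$(4L/h)(2\omega D+2L^2\sqrt D)=O(L^2\omega).$$
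Every error is therefore $o(1/L)$, and the failure probabilities sum to $o(1)$ over all $i,j$. []

## Section 5. Calculating the Capacity

We now combine the lemmas. Recall that the features are independent copies of a fixed nonconstant $\xi$.

**Theorem 5.1:** If $\xi$ has finite variance, $\varepsilon>0$ and $N\ge(1+\varepsilon)N^*$, then $\mathrm{Prob(CANROT)}\to0$.

**Proof:** By monotonicity we may take $\varepsilon<1$ and $N=\lceil(1+\varepsilon)N^*\rceil$. Fix $\delta\in(0,1/4)$. By Lemmas 3.3 and 3.4, with high probability the rotated hyperboxes cut at most
$$2^{(1+o(1))N^*}\sum_{k\le2\delta N}\binom Nk\le2^{(1+o(1))N^*+H_2(2\delta)N}$$
subsets from the points, where $H_2$ is the binary entropy. For small $\delta$ this is $o(2^N)$. Each class is a uniformly random subset, independent of the positions of the points. The result follows. []

**Theorem 5.2:** If $E|\xi|^{4+\eta}<\infty$ for some $\eta>0$, $0<\varepsilon<1$ and $N\le(1-\varepsilon)N^*$, then $\mathrm{Prob(CANROT)}\to1$.

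**Proof:** We may take $N,n,d$ as in Section 4, with $\xi$ of mean 0 and variance 1. It is enough to separate the classes by intervals along some orthonormal directions. These can then be completed to a basis, using intervals containing all the points in the added directions.

Choose $\nu>0$ with $(1/2-\nu)(4+\eta)>2$. Discard each feature whose absolute value exceeds $D^{1/2-\nu}$ at some point. A given feature is discarded with probability at most $CND^{-(1/2-\nu)(4+\eta)}=o(1)$. So with high probability at least $n+2d$ features remain.

Conditional on which features remain, their entries are independent copies of $\xi$ conditioned on $|\xi|\le D^{1/2-\nu}$. A common shift, and a common scale factor tending to 1, make them satisfy (4.1). Use $n$ of them as the main part. Arrange $2d$ others in pairs, and use the difference of each pair divided by $\sqrt2$ as a reserve coordinate. These coordinates correspond to orthonormal directions, and the hypotheses of Section 4 hold.

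Take $U$ from Lemma 4.3, chosen using only the main parts and the classes, and put $a_j=Ux_j$. Call $(i,j)$ a *violation* if point $j$ is in class A and $|a_{ij}|>t_1$. All points are tame, so there are at most $LND^{-1/50}\le D^{2-1/60}$ violations. Abandon each row $i$ that has more than $D^{1-1/120}$ of them. At most $D^{1-1/120}$ rows are abandoned.

By (D) and Lemma 4.1, with high probability every row $u$ of every flat matrix has $|u\cdot x_j|>t_1$ for at most $CDL$ points. Hence all but $CLD^{2-1/120}$ class B points have $|a_{ij}|>t_2$ in some retained row. Assign the exceptional class B points to retained rows as evenly as possible.

Put $v_{ij}=-a_{ij}$ for each violation in a retained row. Put $v_{ij}=t_2-a_{ij}$ if the class B point $j$ is assigned to row $i$. Let all other $v_{ij}$ be zero. Each row has $O(LD^{1-1/120})$ nonzero entries, which is fewer than $D^{0.993}$, and each column has at most $L$. These choices are independent of the reserve parts, so Lemma 4.4 applies.

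With high probability, every class A point then has
$$|f_i\cdot(Ux_j,z_j)|\le t_1+1/L$$
in every retained row. For every class B point the same quantity is at least $t_2-1/L$ in some retained row. By (4.3), $t_2-t_1>2/L$. The intervals with endpoints $\pm(t_1+t_2)/2$ along the retained directions therefore achieve the dichotomy. []

Theorems 5.1 and 5.2 together give the main result.

**Theorem 5.3:** For independent, identically distributed, nonconstant features with a finite moment of some order greater than four, the capacity of rotated hyperboxes is asymptotically $(D^2/4)\log_2\ln D$. []

Finally we show that the number four cannot be lowered. The density below has finite moments of every order less than $\alpha$.

**Theorem 5.4:** Let $2<\alpha<4$, and let $\xi$ have density $(\alpha/2)(1+|t|)^{-\alpha-1}$. Put $\gamma=(4-\alpha)/(8\alpha)$. If $N\ge D^{2-\gamma}$, then $\mathrm{Prob(CANROT)}\to0$.

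**Proof:** Take $N=\lceil D^{2-\gamma}\rceil$. In this proof "short" means $|x|^2\le2D\,E\xi^2$. With high probability each class has at least $N/3$ points, all but $o(N)$ points are short, and (D) holds for each class. Suppose that a rotated hyperbox $Q$ contains class A and excludes class B. The other case is symmetric.

Scale each face $w\cdot x\le b$ so that $\sum_m|w_m|^\alpha=1$. No class A point lies beyond it, so (D) gives $\mu(w\cdot x>b)\le CLD^{\gamma-1}$. In particular $b>0$. Also $\mathrm{Prob}(|w_m\xi|>b)\ge|w_m|^\alpha(1+b)^{-\alpha}$. Lévy's inequality for symmetric summands gives
$$\mu(w\cdot x>b)\ge\tfrac14\mathrm{Prob}\big(\max_m|w_mx_m|>b\big)\ge\tfrac18(1+b)^{-\alpha}.$$
Hence $b^{-\alpha}\le CLD^{\gamma-1}$ and $b\ge D^{1/\alpha-\gamma/2}$.

Put $\tau=D^{1/2-1/\alpha+2\gamma}$ and $u=L\tau$. Since $2/\alpha-1/2=4\gamma$, we have $u/b\le LD^{-3\gamma/2}$. We claim that
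$$\mu(|w\cdot x-b|\le2u)=o(1/D).\tag{5.1}$$

Outside $[-b/L^2,b/L^2]$, the density of $w_mx_m$ is at most $C|w_m|^\alpha(L^2/b)^{\alpha+1}$. Condition on the other coordinates and sum over $m$. The part of the event in which some $|w_mx_m|$ exceeds $b/L^2$ has probability at most
$$Cu(L^2/b)^{\alpha+1}=O(L^{12}D^{-1-\gamma/2}).$$
On the rest of the event, the sum of the terms truncated at $b/L^2$ is at least $b/2$. That sum has mean zero and variance at most $C|w|^2\le CD^{1-2/\alpha}\le Cb^2D^{-7\gamma}$. Bernstein's inequality bounds this probability by $e^{-cL^2}$, proving (5.1).

Replace each $w$ by $\hat w=\mathrm{ROUND}(w,\tau)$, and let $Q^\pm$ have faces $\hat w\cdot x\le b\pm u$. The expected number of nonzero coordinates of $\hat w$ is at most $(\sqrt D/\tau)\sum_m|w_m|\le D^{1-2\gamma}$. At a short point, $|(\hat w-w)\cdot x|>u$ has probability at most $2e^{-cL^2}$. Using (5.1), some outcome has all of the following properties:

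- every $\hat w$ has at most $2D^{1-2\gamma}$ nonzero coordinates;
- all short class A points lie in $Q^+$, and no short class B point lies in $Q^-$;
- $\mu(Q^+\setminus Q^-)=o(1)$.

Polytopes with such sparse faces cut only $\exp(O(D^{2-2\gamma}L))=e^{o(N)}$ subsets from any $2N$ points. By the second part of (D), applied to each class, $\mu(Q^+)\to1$ and $\mu(Q^-)\to0$. This contradicts the third property. []

## Section 6. Conclusion

Capacity remains meaningful when a hyperbox is allowed to rotate. For independent, identically distributed features with a continuous density and a finite moment of order greater than four, the figures compare asymptotically as follows.

| Figure | Coefficients | Capacity | Points per coefficient |
|---|---|---|---|
| Axis-parallel hyperbox [1] | $2D$ | $4D/\ln 2D$ | $2/\ln 2D$ |
| Hyperplane [2] | $D$ | $2D$ | $2$ |
| Quadric [2] | $D^2/2$ | $D^2$ | $2$ |
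| Rotated hyperbox | $D^2/2$ | $(D^2/4)\log_2\ln D$ | $\frac12\log_2\ln D$ |

The diminishing returns found by Bitner thus disappear when the orientation is freed. A fixed face can exclude only the few points which happen to be outermost along its axis. A movable face also lies far out in the tail, but there a very small turn changes the points it cuts off, so each coefficient can usefully be specified with increasing precision. The gain is asymptotic: $\log_2\ln D$ grows very slowly, and our estimates say nothing about small $D$.

Much of the distribution-free character of Bitner's result survives. Gaussian, uniform and binary features all give the same capacity, including its constant, although sufficiently heavy tails reduce it. We have not settled what happens when only the fourth moment is assumed finite, nor found the true order of the capacity for the densities of Theorem 5.4. Our proof also gives no efficient way to find the box.
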